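# The Exact Risk of Private Learning from Noisy Sums in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many differentially private learning algorithms see the data only through sums of per-record vectors perturbed by Gaussian noise. We determine the smallest error that any such algorithm can achieve in linear regression, logistic regression and other generalized linear models with Gaussian design and prior. The result is exact in the proportional regime $d/n\to\gamma$, for every fixed $\gamma$ and every fixed level $\rho^2/2$ of zero-concentrated differential privacy. We place no restriction on the number of rounds, the reuse of records, the dimension or regularity of the queries, or computation. In particular, the class contains DP-SGD on any architecture. The optimal error is $1/(1+s^*)$, where $s^*$ is the value of a control problem for a single record. Message passing attains it to any accuracy in a bounded number of passes. For linear regression at high privacy we solve the problem in closed form under standard accounting, and the resulting algorithm improves on the known rate-optimal one-pass method by a factor of at least $27/4$.

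## 1 Introduction

Differential privacy (DP) [12] limits what an algorithm reveals about any one record. In machine learning it is usually enforced by a single recipe. Each record contributes a bounded vector, the vectors are added, the sum is perturbed by Gaussian noise, and the result decides what is asked next. DP-SGD [1], its variants with momentum or correlated noise [18], and the perturbation of sufficient statistics [28] all have this form. We call them *noisy-sum algorithms*. Their designer chooses a model, a loss, a clipping rule, batches, step sizes, noise correlations and a number of passes. We ask how much can be gained from the best choice of all of these together.

Linear regression with $n$ Gaussian records in dimension $d$ is the standard test case. Bombari, Luo, Seroussi and Mondelli [4] study it in the regime $d/n\to\gamma$, under $\rho^2/2$ zero-concentrated DP (zCDP). They reduce a one-pass gradient method to a system of ODEs, tune it, and show that the minimax squared error is of order

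$$\gamma+\gamma^2/\rho^2\qquad(\gamma\to0).\tag{1.1}$$

They leave open the precise behavior at fixed $\gamma$, as well as logistic regression. At fixed $\gamma$ and $\rho$, even the zero estimator has error of constant order, so all the content is in the constant. Dwork, Tankala and Zhang [13] compute this constant for several particular algorithms. Such computations cannot exclude a better clipping rule, a longer run, or a wide network trained on the same data.

Two obstacles stand in the way of a sharp lower bound. First, records are reused adaptively, and the noise is too weak to make them behave like fresh samples. Second, the queries are arbitrary functions and their number may grow with $d$, so neither state evolution nor dynamical mean-field theory applies.

### 1.1 Main results and contributions

1. For all $\gamma,\rho\in(0,\infty)$, Theorem 1 shows that
$$\lim_{d\to\infty}\ \inf_{\text{noisy-sum algorithms}}\mathbb E|\hat\theta-\theta|^2=\frac1{1+s^*(\gamma,\rho)},\tag{1.2}$$
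where $s^*$ is defined by a problem involving neither $n$ nor $d$. Algorithm 1 attains this value, to any fixed accuracy, in time $O(nd)$.

2. The lower bound rests on a structural fact. However complicated its queries, an algorithm learns no more than it would from sums of the covariates with a bounded number of scalar weights per record. We prove this by a cavity argument in which privacy supplies the required stability.

3. For linear regression we bound $s^*$ explicitly. Under standard accounting the bounds coincide as $\rho^2/\gamma\to0$, where it is optimal to keep only the sign of each residual (Corollary 5.1). When $\gamma\ll\rho\ll\sqrt\gamma$, every tuning of the method of [4] is worse by a factor of at least $27/4$ (Proposition 5.2).

4. No noisy-sum algorithm has error below $\exp(-\rho^2/4\gamma^2)$, however small the label noise. For phase retrieval, none beats the zero estimator at any fixed $\gamma$ and $\rho$ (Corollary 5.3).

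The lower bound does not cover all private algorithms. Section 6 states what lies outside the class.

## 2 Related work

**Private regression.** Rates were established in [5, 9, 27] up to logarithmic factors, which [4] removes. Exact errors of specific mechanisms in the proportional regime are computed in [4, 13] and, for the LASSO, by message passing in [25]. Chen et al. [11] give private algorithms that come within a factor $1+o(1)$ of the non-private Bayes error. Menart and Nikolov [23] bound the query complexity of optimization with private oracles. None of these works finds the optimum over a class of private algorithms at fixed $\gamma$ and $\rho$.

**Optimality of message passing.** The closest results are due to Celentano, Montanari and Wu [10] and to Montanari and Wu [24]. Without privacy, they show that approximate message passing (AMP) is optimal among methods that alternate Lipschitz maps with a constant number of multiplications by the data matrix. Our competitors are noisy, but they need not be first-order, regular, or limited in their number of steps. Statistical queries [19] also allow arbitrary functions, but they are answered from the population and not from a reused sample.

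**Techniques.** We use the cavity method [26] and the familiar device of adding a weak Gaussian observation to tame a posterior [2]. Lemma A.1 uses the fourth-moment case of the noncommutative Khintchine inequality [22]. Three-tensors play a related role in the generalized central limit theorem of [17]. Budgets charged separately to each record are due to Feldman and Zrnic [14].

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|\cdot\|_q$ for $L^q$ norms. Limits are taken as $n,d\to\infty$ with $d/n\to\gamma$, and $\alpha=1/\gamma$. Constants $C$ may change from line to line.

**Generalized linear models.** Let $\theta\sim\mathcal N(0,I_d/d)$. Given $\theta$, the records $z_i=(x_i,y_i)$ are i.i.d., with

$$x_i\sim\mathcal N(0,I_d),\qquad G_i=x_i^\top\theta,\qquad y_i\sim p(\cdot\mid G_i).$$

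The matrix $X$ has rows $x_i^\top$. Put $S(y,g)=\partial_g\log p(y\mid g)$, $S'=\partial_gS$ and $S_i=S(y_i,G_i)$.

**Assumption 1.** The labels lie in a closed subset of $\mathbb R$. Their density $p(y\mid g)$, with respect to a fixed measure, is positive, bounded and continuous. The functions $S,S'$ are continuous with polynomial growth, each conditional moment of $y$ grows polynomially in $g$, and $\mathbb E[S^2+S'\mid g]=0$.

This covers linear regression, $y=G+\mathcal N(0,\zeta^2)$ with $\zeta>0$, as well as logistic regression and noisy phase retrieval.

**Differential privacy.** An algorithm is $\rho^2/2$-zCDP [8] if replacing one record changes the law of its output by at most $a\rho^2/2$ in Rényi divergence of order $a$, for every $a>1$.

## 4 Noisy-sum algorithms and their exact risk

**Definition 4.1.** A *noisy-sum algorithm* draws a random seed and runs finitely many rounds. In round $t$ it uses the seed and $Y_1,\dots,Y_{t-1}$ to choose measurable functions $f_{1,t},\dots,f_{n,t}$ with values in a Euclidean space. It then observes

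$$Y_t=\sum_{i=1}^nf_{i,t}(z_i)+W_t,\qquad W_t\sim\mathcal N(0,I).$$

Its output is any function of the seed and the transcript $(Y_t)$. It has *budget* $\rho$ if, for every seed and transcript,

$$\sup_{i,z,z'}\sum_t|f_{i,t}(z)-f_{i,t}(z')|^2\le\rho^2.\tag{4.1}$$

It has *uniform budget* $\rho$ if (4.1) holds with the supremum inside the sum.

The number of rounds and the dimension of the queries may grow with $d$ at any rate. A uniform budget corresponds to ordinary composition of Gaussian mechanisms. Condition (4.1) also allows disjoint batches, correlated noise and individual privacy filters. For DP-SGD, $f_{i,t}$ is the clipped gradient divided by the noise level when $i$ is in the batch, and zero otherwise.

**Proposition 4.2** (cf. [14]). *An algorithm with budget $\rho$ is $\rho^2/2$-zCDP.*

Indeed, the likelihood ratio for adjacent datasets is $\exp(\langle\Delta,W\rangle-|\Delta|^2/2)$, with $\Delta$ predictable and $|\Delta|\le\rho$. Its $a$-th moment is at most $e^{a(a-1)\rho^2/2}$.

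We now define the single-record problem. Let $G\sim\mathcal N(0,1)$, $y\sim p(\cdot\mid G)$ and $S=S(y,G)$. Independently, let $V$ be uniform on $[0,1]$ and let $\mathsf B$ be a Brownian motion. Set $Z_s=sG+\mathsf B_s$. For a bounded random vector $\psi$, put $b=\alpha\mathbb E[S\psi]$, $\Gamma=\alpha\mathbb E[\psi\psi^\top]$ and

$$\Phi(\psi)=b^\top(I+\Gamma)^{-1}b=\min_{c\in L^2}\Big\{\alpha\mathbb E(S-c)^2+\alpha^2|\mathbb E[c\psi]|^2\Big\}.\tag{4.2}$$

The minimizer is $c=S-\beta^\top\psi$ with $\beta=(I+\Gamma)^{-1}b$, and it satisfies $\|c\|_2\le\|S\|_2$.

**Definition 4.3.** A *plan* is a finite sequence $\psi=(\psi_1,\dots,\psi_T)$ of bounded random vectors such that

$$\psi_t\text{ is a function of }y,\ V\text{ and }(Z_s)_{s\le s_{t-1}},\qquad s_0=0,\quad s_t=\Phi(\psi_1,\dots,\psi_t).$$

Its *cost* is $2\|\psi\|_\infty$, and its *uniform cost* is $2(\sum_t\|\psi_t\|_\infty^2)^{1/2}$. Let $s^*(\gamma,\rho)$ be the supremum of $\Phi(\psi)$ over plans of cost at most $\rho$. Define $s^{\rm u}(\gamma,\rho)$ in the same way with the uniform cost.

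Here $Z_s$ models what a record learns about its own $G$ from a public estimate with error $1/(1+s)$. The record answers with its covariate weighted by $\psi_t$. In $\Phi$, the vector $b$ is the signal, $\Gamma$ is the sampling noise, and $I$ is the privacy noise.

**Theorem 1.** *Let Assumption 1 hold and fix $\gamma,\rho\in(0,\infty)$. Then*

$$\lim_{d\to\infty}\ \inf\ \mathbb E|\hat\theta-\theta|^2=\frac1{1+s^*(\gamma,\rho)},$$

*where the infimum is over all noisy-sum algorithms with budget $\rho$. The same holds for uniform budgets, with $s^{\rm u}$ in place of $s^*$. In both cases Algorithm 1 comes within any fixed tolerance of the limit, in a number of rounds independent of $d$.*

The class is invariant under linear changes of the covariates. So the same value is optimal for the error $|\Sigma^{1/2}(\hat\theta-\theta)|^2$ under any known covariance $\Sigma$, with prior $\mathcal N(0,\Sigma^{-1}/d)$.

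To describe the algorithm, fix a nearly optimal plan of cost at most $\rho/(1+\nu)$, with $\nu>0$ small. Appendix C shows that its scalar components can be taken of the form $\varphi_k(y,V,h)$, where $h=bG+\mathcal N(0,I+\Gamma)$. Each $\varphi_k$ is Lipschitz and reads only the coordinates of $h$ that belong to earlier steps. Let $\mathsf d_{kr}=\alpha\mathbb E[\partial_{h_r}\varphi_k]$.

> **Algorithm 1 (private message passing).** Draw i.i.d. uniform $V_1,\dots,V_n$. For each component $k$, in order:
> 1. Set $\psi_{i,k}=\varphi_k(y_i,V_i,h_i)$.
> 2. Release $Y_k=\sum_i\psi_{i,k}\,x_i\min\{d^{-1/2},(1+\nu)/|x_i|\}+W_k$.
> 3. Set $u_k=Y_k/\sqrt d-\sum_{r<k}\mathsf d_{kr}u_r$ and $h_{i,k}=x_i^\top u_k-\psi_{i,k}$.
>
> The components of one step form one round. Output the projection of $\sum_k\beta_ku_k/(1+\Phi(\psi))$ onto the unit ball.

**Proof ideas for Theorem 1.** The upper bound follows from state evolution. For the lower bound, let $F$ collect the noiseless sums, and let $m$ be the posterior variance of $\theta$ given the transcript.

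Conditioning also on a record $z=(x,y)$ tilts the posterior by its label likelihood and by $e^{-\langle f(z),F\rangle}$. The second tilt is not small, and $f$ is arbitrary. However, once we reveal a weak Gaussian observation of $(F,\theta)$, the tilt becomes a shift of that observation. Lemma A.1 shows that the response to such a shift, measured along $x$, is linear. It follows that the record sees its own $G$ through a Gaussian channel with signal-to-noise ratio $1/m-1$.

The response has the form $\langle f(z),Qx\rangle$ for a matrix $Q$. Once a negligible part is removed, the map $Q\mapsto\langle f(z),Qx\rangle$ has boundedly many large singular values. The corresponding singular vectors give effective weights $\Psi(z)$ of length at most $\rho/2$. A Cramér–Rao argument then yields $1/m-1\le\Phi(\Psi)$. Together, these two facts say that the empirical law of the effective weights is nearly a plan. The full proof is in Appendix B.

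## 5 Consequences

### 5.1 Linear regression

Let $\Upsilon(s)=\zeta^2s+\log(1+s)$.

**Corollary 5.1.** *For linear regression and all $\gamma,\rho,\zeta>0$,*

$$\frac{\rho^2}{2\pi\gamma^2}\Big(1+\frac{\rho^2}{4\gamma}\Big)^{-1}\le\Upsilon(s^{\rm u})\le\frac{\rho^2}{2\pi\gamma^2},\qquad \Upsilon(s^{\rm u})\le\Upsilon(s^*)\le\frac{\rho^2}{4\gamma^2}.$$

*The first inequality is achieved by plans that use only the signs of the residuals $y-Z_s/(1+s)$.*

In particular, let $\gamma\to0$ with $\rho/\gamma$ fixed. Then the optimal error $m$ under a uniform budget solves

$$\zeta^2\Big(\frac1m-1\Big)+\log\frac1m=\frac{\rho^2}{2\pi\gamma^2}.\tag{5.1}$$

The benefit of aggressive clipping found in [4] is therefore exact in this regime: no query of any kind improves on the most aggressive clipping.

Corollary 5.1 also gives the error floor $\exp(-\rho^2/4\gamma^2)$ for every $\zeta$. Hence the rate $\zeta^2(\gamma+\gamma^2/\rho^2)$, suggested in [4] for small label noise, cannot be attained uniformly in $\zeta$ by noisy sums.

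The one-pass method of [4] hides its iterates, so Theorem 1 does not apply to it. We can compare with it directly.

**Proposition 5.2.** *Let $\Sigma=I$, $|\theta|=1$ and $k=\rho/(\sqrt{2\pi}\,\zeta\gamma)$. For every clipping constant and schedule allowed in [4], the limiting squared error of their algorithm is at least $(1+2k/\sqrt{27})^{-2}$. If $\zeta$ is fixed and $\gamma\ll\rho\ll\sqrt\gamma$, this is $27/4-o(1)$ times $1/(1+s^{\rm u})$.*

### 5.2 General links

Let $\hat S_s=\mathbb E[S\mid y,Z_s]$, and let $s_{\rm AMP}$ be the least $s\ge0$ with $\alpha\mathbb E\hat S_s^2\le s$. This is the fixed point reached by non-private Bayes AMP [10].

**Corollary 5.3.** *For every finite $\rho$, we have $s^*\le s_{\rm AMP}$. If $p(y\mid g)=p(y\mid-g)$, then $s^*=0$ for all $\gamma$ and $\rho$.*

Thus no finite budget, architecture or amount of computation takes a noisy-sum algorithm past the AMP fixed point.

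## 6 Discussion and future directions

Theorem 1 reduces the design of noisy-sum algorithms for these models to a problem about one record. Its value is variational in general. We have solved it in closed form only in the limit (5.1), and our proof gives no rate of convergence in $d$.

Analyses with hidden iterates, objective perturbation and the exponential mechanism lie outside Definition 4.1. So do the estimators of [6, 21], whose errors under approximate DP are proportional to $\zeta^2$. Random batches are allowed, but (4.1) gives no credit for their secrecy. This is appropriate for zCDP, which is not amplified by subsampling [7].

The exact optimum over all private algorithms at fixed $\gamma$ remains open. So does the case of non-Gaussian priors, where it may pay to concentrate queries on the uncertain coordinates.

## References

1. M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
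2. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
3. R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. Inf. Inference, 2020.
4. S. Bombari, J. Luo, I. Seroussi, M. Mondelli. High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
5. G. Brown et al. Private gradient descent for linear regression: tighter error bounds and instance-specific uncertainty estimation. ICML, 2024.
6. G. Brown et al. Insufficient statistics perturbation: stable estimators for private least squares. COLT, 2024.
7. M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.
8. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
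9. T. Cai, Y. Wang, L. Zhang. The cost of privacy. Ann. Statist., 2021.
10. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
11. S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.
12. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
13. C. Dwork, P. Tankala, L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682.
14. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
15. C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. Inf. Inference, 2023.
16. A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms. Inf. Inference, 2013.
17. H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. GAFA Seminar Notes, 2020.
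18. P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
19. M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
20. R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
21. X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT, 2022.
22. F. Lust-Piquard. Inégalités de Khintchine dans $C_p$. C. R. Acad. Sci. Paris, 1986.
23. M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
24. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
25. A. Sakata, H. Tanzawa. Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227.
26. M. Talagrand. *Mean Field Models for Spin Glasses*. Springer, 2011.
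27. P. Varshney, A. Thakurta, P. Jain. (Nearly) optimal private linear regression for sub-Gaussian data via adaptive clipping. COLT, 2022.
28. Y.-X. Wang. Revisiting differentially private linear regression. UAI, 2018.

## A Auxiliary lemmas

**Lemma A.1 (linear response).** *Let $w$ be a standard Gaussian vector, $P$ an orthogonal projection, and $\delta\in(0,1]$. Let $\mathcal M(w)\in\mathbb R^d$ be smooth and square integrable, with*

$$\mathbb E\|\nabla\mathcal M(w)\|_F^2\le K,\qquad \mathbb E\|\nabla\mathcal M(w)P\|_F^2\le\delta.$$

*Then there is a matrix-valued function $J$ such that*

$$\mathbb E\big|x^\top\big(\mathcal M(w+h)-\mathcal M(w)-J(w)h\big)\big|\le C_K\delta^{1/16}$$

*for every pair $(x,h)$ independent of $w$ with $x\sim\mathcal N(0,I_d)$, $|h|\le K$ and $\|\mathbb Eh_\perp h_\perp^\top\|_{\rm op}\le\delta$. Here $h_\perp=(I-P)h$, and $h$ may depend on $x$ arbitrarily.*

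*Proof.* We first bound a trilinear form. Let $T_1,\dots,T_d$ be symmetric matrices with $\sum_j\|T_j\|_F^2=1$, and put $T_x=\sum_jx_jT_j$. Let $\Pi$ project onto the eigenspaces of $\sum_jT_j^2$ with eigenvalue above $\sqrt\delta$. Its rank is at most $\delta^{-1/2}$, so $\mathbb E|\Pi h_\perp|^2\le\sqrt\delta$.

Put $T_j'=(I-\Pi)T_j(I-\Pi)$. Wick's formula and $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ give

$$\mathbb E\operatorname{tr}(T_x'^4)\le3\operatorname{tr}\Big[\Big(\sum_jT_j'^2\Big)^2\Big]\le3\sqrt\delta.$$

We also have $|h_\perp^\top T_xh_\perp|\le K^2\|T_x'\|_{\rm op}+2K|\Pi h_\perp|\,\|T_x\|_F$ and $\mathbb E\|T_x\|_F^4\le3$. By Cauchy–Schwarz,

$$\mathbb E(h_\perp^\top T_xh_\perp)^2\le C_K\delta^{1/4}.\tag{A.1}$$

Let $\mathcal M'$ consist of the Hermite terms of $\mathcal M$ that have degree at most $k$ and do not involve $Pw$. Then $\mathbb E|\mathcal M-\mathcal M'|^2\le K/k+\delta$ and $\mathbb E\|\nabla^2\mathcal M'\|_F^2\le kK$. Take $J=\nabla\mathcal M'$.

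For any function $\Xi$ and $t\in[0,1]$, the Cameron–Martin formula gives

$$\mathbb E|\Xi(x,h,w+th)|\le e^{K^2/2}\|\Xi(x,h,w)\|_2.\tag{A.2}$$

By (A.2), replacing $\mathcal M$ with $\mathcal M'$ costs at most $C_K(1/k+\delta)^{1/2}$. The Taylor remainder of $\mathcal M'$ is

$$\int_0^1(1-t)\,x^\top\nabla^2\mathcal M'(w+th)[h_\perp,h_\perp]\,dt.$$

By (A.2), and then (A.1) conditionally on $w$, its $L^1$ norm is at most $C_K\sqrt k\,\delta^{1/8}$. Choose $k=\lceil\delta^{-1/8}\rceil$. ∎

A *plan with head start $\nu$* is defined as in Definition 4.3, except that $\psi_t$ may use $Z_s$ for $s\le\nu+s_{t-1}$. The Brownian bridges between the times $0,\nu,\nu+s_1,\dots$ can be absorbed into $V$. Hence such a plan can be written as

$$\psi_t=\varphi_t(y,V,\xi_0,\dots,\xi_{t-1}),\qquad\xi_r=a_rG+\mathsf n_r,\tag{A.3}$$

with $a_0=\sqrt\nu$, $a_r=\sqrt{s_r-s_{r-1}}$ and independent standard Gaussians $\mathsf n_r$. Conversely, any bounded functions $\varphi_t$ define such a plan recursively through (A.3).

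**Lemma A.2 (stability).** *Let $\psi$ be a plan with head start $\nu$ and cost at most $\rho$, and let $\vartheta\le1$. If $\nu$ and $1-\vartheta$ are small enough, there is a plan $\psi'$ without head start whose cost and uniform cost are $\vartheta$ times those of $\psi$, and*

$$\Phi(\psi')\ge\Phi(\psi)-C(\sqrt\nu+1-\vartheta).$$

*The constant $C$ and the smallness threshold depend only on $\gamma$, $\rho$ and $p$.*

*Proof.* Define $\psi'$ by (A.3) with the functions $\vartheta\varphi_t$ and $a_0'=0$. The laws of the two sequences $\xi$ and $\xi'$, jointly with $(G,y,V)$, are equivalent. This gives the claim on costs.

Put $\delta_t=|a_{\le t}-a'_{\le t}|$. Let $\ell$ be the density of $(G,y,V,\xi'_{<t})$ with respect to $(G,y,V,\xi_{<t})$. If $\delta_{t-1}\le1/4$, then $\mathbb E\ell^q=(1-q(q-1)\delta_{t-1}^2)^{-1/2}$ for $q=0,\dots,4$. Expanding $(\ell-1)^4$ gives $\|\ell-1\|_4\le C\delta_{t-1}$.

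We have $b'_{\le t}=\alpha\mathbb E[\vartheta\ell S\psi_{\le t}]$ and $\Gamma'_{\le t}=\alpha\mathbb E[\vartheta^2\ell\,\psi_{\le t}\psi_{\le t}^\top]$. Let $e=\delta_{t-1}+1-\vartheta$. By Hölder's inequality, $(b_{\le t},\Gamma_{\le t})$ has Frobenius norm at most $C$ and changes by at most $Ce$. Its last block row has norm at most $C\|\psi_t\|_2$ and changes by at most $C\|\psi_t\|_2\,e$.

Block inversion gives

$$a_t=\big|\mathsf S_t^{-1/2}\big(b_t-\Gamma_{t,<t}(I+\Gamma_{<t})^{-1}b_{<t}\big)\big|,$$

where $\mathsf S_t\succeq I$ is the Schur complement of $I+\Gamma_{<t}$ in $I+\Gamma_{\le t}$. The inverse and the inverse square root are Lipschitz in Frobenius norm on matrices $\succeq I$. Therefore $|a_t-a_t'|\le C\|\psi_t\|_2\,e$, and

$$\delta_t^2+(1-\vartheta)^2\le(1+C\|\psi_t\|_2^2)\big(\delta_{t-1}^2+(1-\vartheta)^2\big).$$

Since $\sum_t\|\psi_t\|_2^2\le\rho^2/4$, induction gives $\delta_t\le C(\sqrt\nu+1-\vartheta)\le1/4$ for all $t$. Finally, $\Phi(\psi)=\sum_{t\ge1}a_t^2\le\alpha\mathbb ES^2$, and likewise for $\psi'$. ∎

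## B Proof of the lower bound in Theorem 1

Fix a sequence of algorithms with budget $\rho$. The proof has three parameters: an integer $N$, a number $\epsilon\in(0,1/N]$, and $\eta>0$. They stay fixed as $d\to\infty$. We write $o_P(1)$ for convergence to zero in probability. Unless summed over, $i$ and $j$ are uniformly random distinct indices.

### B.1 Stages and resampling

Fix the seed, and subtract from each query its value at one fixed record. Let $f_i(z)$ be the concatenation of all queries to record $i$ along the transcript. Then $|f_i(z)|\le\rho$, and the range of $f_i$ has diameter at most $\rho$.

A *fresh record* has $x\sim\mathcal N(0,I_d)$ and an independent label with density $\bar p(y)=\mathbb E\,p(y\mid G)$. Let $\mathbb E_0$ average over a uniform index and a fresh record, with the transcript held fixed.

The *energy* of round $t$ is $\mathbb E_0|f_{i,t}(z)|^2$. It is known before the round, and the energies sum to at most $\rho^2$. Replace each round by $N$ copies with queries divided by $\sqrt N$. This preserves both budgets, and the original answer can be recovered. Then group consecutive rounds by cumulative energy, and pad with zero queries. We obtain $N$ *stages* of deterministic length, each of energy at most $2\rho^2/N$. Write $f_i^l$ for the block of stage $l$.

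We compare two measures.

- Under $\mathbb Q$, we run the experiment and independently draw fresh records $z_i',z_j'$.
- Under $\mathbb P'$, we draw $z_i',z_j'$ from the model given $\theta$, and run the algorithm with them in place of $z_i,z_j$.

So $\mathbb P'$ is the true experiment, with true records $z_i',z_j'$. Put $f=f_i(z_i)+f_j(z_j)$ and $f'=f_i(z_i')+f_j(z_j')$. Then

$$\frac{d\mathbb P'}{d\mathbb Q}=\prod_{a\in\{i,j\}}\frac{p(y_a'\mid x_a'^\top\theta)}{\bar p(y_a')}\cdot\exp\Big(\langle f'-f,W\rangle-\tfrac12|f'-f|^2\Big).\tag{B.1}$$

The first factor has mean one and converges in law to a variable of mean one, so it is uniformly integrable. Given $\theta$ and all records, the second factor has second moment at most $e^{4\rho^2}$. Hence (B.1) is uniformly integrable, uniformly over algorithms. Consequently, *an event that is unlikely for fresh records is unlikely for true records*. We call this principle *transfer*.

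Let $\mathsf u_l=n^{-1}\sum_i|f_i^l(z_i)|^2$. The bounded variable $\sum_l\mathsf u_l|f_i^l(z_i')|^2$ has $\mathbb Q$-mean at most $2\rho^4/N$. Exchanging two records changes $\mathsf u_l$ by $O(1/n)$. By transfer,

$$\lim_{N\to\infty}\limsup_{d\to\infty}\mathbb E\sum_l\mathsf u_l^2=0.\tag{B.2}$$

### B.2 Effective weights

The matrices $\mathbb E_0[f_i^l(z)f_i^l(z)^\top]$, for $l\le N$, have total trace at most $\rho^2$. Let $\tau=1/\log d$. By pigeonhole, there is a deterministic $\delta=\tau^k$, with $1\le k\le\log\log d$, such that the sum $\mathsf r$ of their eigenvalues in $(\tau\delta,\delta]$ satisfies $\mathbb E\mathsf r\to0$.

In each stage, the *heavy* space is spanned by the eigenvectors with eigenvalue above $\delta$. The *light* space is spanned by those with eigenvalue at most $\tau\delta$. Let $P$ project onto the heavy spaces, so $\operatorname{rank}P\le\rho^2/\delta$. Put $\Lambda=1/(\delta\sqrt\tau)$. Then

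$$\Lambda\delta\to\infty,\qquad\Lambda\tau\delta\to0,\qquad\Lambda=d^{o(1)}.$$

Consider matrices $B$ that map $\mathbb R^d$ into the light space of stage $l$, with the Frobenius norm. Define a linear map from these matrices to $L^2(\mathbb E_0)$ by $B\mapsto\langle f_i^l(z),Bx\rangle$. Let $(B_a)$ be its orthonormal right singular vectors with singular value above $\eta$. They depend only on the transcript up to stage $l$. Define

$$\Psi_i^l=\big(\langle f_i(z_i),B_ax_i\rangle\big)_{a\in\text{stage }l},\qquad\Psi_i=(\Psi_i^1,\dots,\Psi_i^N).$$

Let $\rho_l$ be the largest diameter, over $i$, of the range of $f_i^l$. Under a uniform budget, $\sum_l\rho_l^2\le\rho^2$.

**Lemma B.1.**

(a) *For large $d$, each stage has at most $\lceil2\rho^2/\eta^2\rceil$ matrices. Moreover, $\Lambda|B_a^\top f_i(z)|^2=o_P(1)$ for both fresh and true records.*

(b) *All moments of $\Psi_i$ are bounded. Up to $o_P(1)$, we have $|\Psi_i|\le\rho/2$, $|\Psi_i^l|\le\rho_l/2$ and $|\Psi_i^l|\le|f_i^l(z_i)|$.*

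(c) *For any matrix $Q$, the residual $Q'=Q-\sum_a\langle Q,B_a\rangle B_a$ satisfies*

$$\mathbb E_0|\langle f_i(z),Q'x\rangle|\le(\sqrt N\eta+\sqrt{\mathsf r})\|Q\|_F+\rho\|PQ\|_F.$$

*Proof.* A singular vector with singular value $\sigma$ is the light part of $\sigma^{-1}\mathbb E_0[c\,f_i^l(z)x^\top]$, for some $c$ with $\mathbb E_0c^2=1$. For a light unit vector $u$, we have $\mathbb E_0\langle u,f_i^l\rangle^4\le\rho^2\tau\delta$. Hölder's inequality gives

$$\|B_a\|_{\rm op}\le(3\rho^2\tau\delta)^{1/4}/\eta\to0.$$

For fresh $x$, the product $\langle B_ax,B_{a'}x\rangle$ has mean $\mathbf 1\{a=a'\}$ and variance at most $2\|B_a\|_{\rm op}^2$. So any fixed number $k$ of the vectors $B_ax$ are asymptotically orthonormal. Bessel's inequality gives $k\eta^2\le\rho^2+o(1)$, which bounds their number. With transfer, it also gives $|\Psi_i^l|\le|f_i^l(z_i)|+o_P(1)$. Since $\mathbb E_0|B_a^\top f_i(z)|^2\le\tau\delta$, transfer completes (a).

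For a unit vector $\beta$, let $B_\beta=\sum_a\beta_aB_a$ and $\mathsf h(x)=\sup_z\langle f_i(z),B_\beta x\rangle$. The diameter bound gives $\mathsf h(x)+\mathsf h(-x)\le\rho|B_\beta x|$. So the Gaussian mean of $\mathsf h$ is at most $\rho/2$. Its Lipschitz constant is at most $\rho\|B_\beta\|_{\rm op}\to0$, so $\mathsf h$ concentrates. A finite net of vectors $\beta$ and transfer give $|\Psi_i|\le\rho/2+o_P(1)$. The same argument applies within one stage.

The moments of $|B_ax_i|$ are bounded by Cauchy–Schwarz against the second factor of (B.1). This proves (b).

For (c), split each block of $Q'$ into light, intermediate and heavy parts. They contribute the three terms, in that order. ∎

We pad with zero matrices, so that the dimension of $\Psi_i^l$ is constant.

### B.3 Side information

After each stage we reveal additional observations. The algorithm does not see them. Fix a stage $l$. Until the end of Section B.5, the objects $f_i$, $\Psi_i$, $P$ and $F=\sum_if_i(z_i)$ include only the stages up to $l$. Put

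$$b_l=\frac1d\sum_iS_i\Psi_i,\qquad\Gamma_l=\frac1d\sum_i\Psi_i\Psi_i^\top,\qquad\phi_l=b_l^\top(I+\Gamma_l)^{-1}b_l.$$

**First**, reveal $(b_l,\Gamma_l)$ with independent $\mathcal N(0,1/\Lambda)$ noise in each entry. From this observation compute $\beta$ and $\hat\phi\ge0$ such that

$$\beta=(I+\Gamma_l)^{-1}b_l+o_P(1),\qquad\hat\phi=\phi_l+o_P(1).$$

By Lemma B.1(b), we can truncate both at a constant depending only on $\gamma,\rho,p$. Define

$$e_i=\beta^\top\Psi_i,\qquad u_*=\sum_i\frac{e_ix_i}{|x_i|^2},\qquad v_*=B_\beta^\top F-u_*=\sum_iq_i(z_i).$$

Here $q_i(z)$ is the component of $B_\beta^\top f_i(z)$ orthogonal to $x$.

**Second**, draw $\lambda=\lambda_l$ uniformly from $[1,2]$. Reveal $\lambda$ and

$$O=\sqrt\lambda\,\Omega+w,\qquad\Omega=\big(\sqrt\epsilon\,F,\ \sqrt{\epsilon d}\,\theta,\ \sqrt\Lambda\,v_*\big),$$

where $w$ is standard Gaussian.

Let $\mathcal F_l$ be generated by the transcript and all side information up to stage $l$. Write $\mathbb E_l$ and $\operatorname{Cov}_l$ for the conditional mean and covariance, and put

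$$\tilde v=v-\mathbb E_lv,\qquad[v,v']=\mathbb E_l[\tilde v^\top\tilde v'],\qquad m_l=[\theta,\theta],\qquad Q_v=\operatorname{Cov}_l(F,v).$$

From now on, $v$ denotes either $\theta$ or $v_*$.

**Lemma B.2.** *For large $d$, the quantities $\mathbb E|\tilde v|^2$, $\mathbb E\|\operatorname{Cov}_l(v,\Omega)\|_F^2$ and $\mathbb E\|Q_v\|_F^2$ are bounded by a constant independent of $\eta$. Moreover,*

$$\mathbb E\|\operatorname{Cov}_l(v,\theta)\|_F^2+\mathbb E\|\operatorname{Cov}_l(v,v)\|_F^2+\mathbb E\|PQ_v\|_F^2\to0.$$

*Proof.* We use the following form of the filtering equation [20, Chapter 8]. If $A$ and $\Omega$ have finite moments of all orders and $O=\sqrt\lambda\,\Omega+w$, then

$$\frac d{d\lambda}\mathbb E\big|A-\mathbb E[A\mid O]\big|^2=-\mathbb E\|\operatorname{Cov}(A,\Omega\mid O)\|_F^2.$$

Apply it conditionally on the earlier observations, and integrate over $[1,2]$. Both $\mathbb E|\tilde A|^2$ and $\mathbb E\|\operatorname{Cov}_l(A,\Omega)\|_F^2$ are then at most the mean squared error of any estimator of $A$ at $\lambda=1$.

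For $A=\theta$ this error is at most $1$. Estimating $F$ from its block of $O$ gives error at most $2\mathbb E|u_*|^2+2\mathbb E|\beta|^2/\epsilon\le C/\epsilon$ for $A=v_*$. It gives error at most $\rho^2/(\delta\epsilon)$ for $A=PF$. The claims follow by reading off the blocks of $\Omega$. In particular, $\mathbb E\|PQ_v\|_F^2\le\rho^2/(\epsilon\Lambda\delta)$, because $\epsilon d\ge\Lambda$. ∎

The $F$-blocks of the side observations repeat earlier queries. Let $D$ multiply the block of stage $r$ by its total precision, $1+\epsilon\sum_{k=r}^l\lambda_k$. Then $I\preceq D\preceq(1+2N\epsilon)I$. Define

$$\kappa_i(v)=\langle Df_i(z_i),Q_vx_i\rangle,\qquad\omega_{i,l}=x_i^\top\mathbb E_l\theta-\kappa_i(\theta).$$

For any matrix $Q$, we have $n^{-1}\sum_i|Qx_i|^2\le n^{-1}\|X\|_{\rm op}^2\|Q\|_F^2$. With Lemma B.2, this shows that

$$x_i^\top\tilde v\ \text{ and }\ \kappa_i(v)\ \text{ are bounded in }L^q\text{ for every }q<2.\tag{B.3}$$

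### B.4 The cavity law

Let $\mathsf K(y,\omega,m)$ be the probability measure proportional to $p(y\mid g)\,\mathcal N(\omega,m)(dg)$. It is weakly continuous in $(y,\omega,m)$, including at $m=0$. Let $\mathcal G$ be generated by $\mathcal F_l$, the indices $i,j$, and their two records.

**Proposition B.3.**

(a) *The conditional law of $(G_i,G_j)$ given $\mathcal G$ is within $o_P(1)$, in bounded-Lipschitz distance, of $\mathsf K(y_i,\omega_{i,l},m_l)\otimes\mathsf K(y_j,\omega_{j,l},m_l)$.*

(b) *Let $\chi=1$ or $\chi=S$, and $\chi'=\partial_g\chi$. With all functions evaluated at $(y_i,G_i)$,*

$$\mathbb E\Big[\chi\cdot\big(x_i^\top\tilde v+\kappa_i(v)\big)-[v,\theta]\,(\chi'+\chi S)\ \Big|\ \mathcal G\Big]\to0\quad\text{in }L^{4/3}.$$

*Proof.* Extend $\mathbb Q$ and $\mathbb P'$ to the side information. In this proof $\mathcal G$ and $\kappa$ refer to the records $z_i',z_j'$, while $F$ and $v$ are computed from the unprimed records.

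*Step 1: the likelihood ratio.* Let $L$ be (B.1) up to stage $l$, with the $F$-blocks of the side observations counted as extra rounds. It has mean one and is uniformly integrable, uniformly in the parameters.

The $\theta$-blocks are unaffected by the exchange of records. By Lemma B.1, the exchange moves the means of the remaining observations by $o_P(1)$ noise standard deviations. So $d\mathbb P'/d\mathbb Q=L(1+o_P(1))$. It follows that $\mathbb P'$ is within $o(1)$, in total variation, of $\tilde{\mathbb P}=L\,\mathbb Q$. In particular, transfer still holds.

Let $H=-\langle f,W\rangle-|f|^2/2$, including the extra rounds. We regard $H$ as a function of the records and the observations, by writing each noise as observation minus signal. Up to a $\mathcal G$-measurable factor,

$$L\propto\prod_ap(y_a'\mid x_a'^\top\theta)\cdot\exp\big(H+\langle Df,f'\rangle-\langle Df',\tilde F\rangle\big).\tag{B.4}$$

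Let $\pi$ be the posterior given $\mathcal F_l$, reweighted by the exponential in (B.4). Put $U_a=x_a'^\top\tilde\theta$. For $t\in\mathbb R^2$, let $\pi_t$ be $\pi$ reweighted by $\exp(t_iU_i+t_jU_j)$.

*Step 2: tilts are shifts.* Condition on everything in the experiment except $w$. Let $\mathcal M(w)=\mathbb E_lv$ and $\mathcal M^0(w)=\mathbb E_l[ve^H]/\mathbb E_l[e^H]$. Define

$$h_t=(\lambda\epsilon)^{-1/2}\Big(-Df',\ \frac{t_ix_i'+t_jx_j'}{\sqrt d},\ 0\Big).$$

Adding $h_t$ to $O$ reweights the posterior by $\exp(t_iU_i+t_jU_j-\langle Df',\tilde F\rangle)$. It also changes $H$ into $H+\langle Df,f'\rangle$. Hence

$$\pi_t(v)=\mathcal M^0(w+h_t).$$

We set $h_t=0$ on the negligible event $\max_a|x_a'|>2\sqrt d$, so that $h_t$ is bounded.

Since $\langle f,W\rangle$ is a martingale with bounded quadratic variation, $H$ has bounded exponential moments. By Lemma B.2,

$$|\mathcal M^0(w)-\mathcal M(w)|\le\|\operatorname{Cov}_l(v,v)\|_{\rm op}^{1/2}\,\frac{(\mathbb E_le^{2H})^{1/2}}{\mathbb E_le^H}=o_P(1).$$

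This vector is independent of $x_a'$, so its product with $x_a'$ is also $o_P(1)$. By (A.2), the same holds at $w+h_t$. Therefore

$$x_a'^\top\pi_t(v)=x_a'^\top\mathcal M(w+h_t)+o_P(1).$$

*Step 3: linear response.* We have $\nabla\mathcal M=\sqrt\lambda\operatorname{Cov}_l(v,\Omega)$. Let $P$ act on the $F$-block of $w$. By Lemma B.2, $\mathbb E_w\|\nabla\mathcal M\|_F^2$ is tight and $\mathbb E_w\|\nabla\mathcal MP\|_F^2=o_P(1)$. The second-moment matrix of $(I-P)h_t$, averaged over the indices and the fresh records, has norm $O(\delta+1/d)$. So Lemma A.1 gives, for each fixed $c\in(0,1]$,

$$x_a'^\top\big(\mathcal M(w+ch_t)-\mathcal M(w)\big)=c\,x_a'^\top J(w)h_t+o_P(1).$$

We next identify $J$. Put $A=\sqrt\lambda\langle h_t,\tilde\Omega\rangle=-\langle h_t,w-\mathbb E_lw\rangle$. This variable has bounded exponential moments, because $w$ is Gaussian and independent of $h_t$. The left side above equals $\mathbb E_l[(x_a'^\top\tilde v)e^{cA}]/\mathbb E_l[e^{cA}]$. This is $c\,x_a'^\top\nabla\mathcal M(w)h_t+O_P(c^2)$, uniformly in $d$. Letting $c\to0$ shows that $x_a'^\top Jh_t=x_a'^\top\nabla\mathcal Mh_t+o_P(1)$.

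Explicitly,

$$x_a'^\top\nabla\mathcal Mh_t=\sum_{a'}t_{a'}\,x_a'^\top\operatorname{Cov}_l(v,\theta)\,x_{a'}'-\langle Df',Q_vx_a'\rangle.$$

By Lemma B.2, the sum is $t_a[v,\theta]+o_P(1)$. In the last term, the contribution of the other fresh record has conditional second moment $O(\delta\|Q_v\|_F^2+\|PQ_v\|_F^2)$, which vanishes. Thus, for each $t$,

$$\pi_t(x_a'^\top\tilde v)=t_a[v,\theta]-\kappa_a(v)+o_P(1).\tag{B.5}$$

*Step 4: from tilted means to laws.* The variables $m_l$, $[v,v]$, $\kappa_a(v)$, $y_a'$ and $x_a'^\top\mathbb E_l\theta$ are tight. So is $\pi(|x_i'^\top\tilde v|^{3/2})$, by Hölder's inequality and the exponential moments above. We may therefore argue along deterministic sequences on which these quantities converge and (B.5) holds for all rational $t$.

Take $v=\theta$ in (B.5). The gradient of the convex function $\log\pi(e^{t\cdot U})$ converges on a dense set to $m_lt-\kappa(\theta)$. So the function converges to the corresponding quadratic. Under $\pi$, the vector $U$ therefore converges to $\mathcal N(-\kappa(\theta),m_lI_2)$, with all exponential moments. Multiplying by the label likelihoods in (B.4) gives (a) under $\tilde{\mathbb P}$.

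Now consider the signed measure $E\mapsto\pi\big((x_i'^\top\tilde v+\kappa_i(v))\mathbf 1\{U\in E\}\big)$. Its total variation has bounded exponential moments. By (B.5), its Laplace transform is $t_i[v,\theta]\,\pi(e^{t\cdot U})+o(1)$. Uniqueness of Laplace transforms and Gaussian integration by parts give

$$\pi\big((x_i'^\top\tilde v+\kappa_i(v))\,k(U)\big)=[v,\theta]\,\pi(\partial_ik(U))+o(1)$$

for continuously differentiable $k$ such that $k$ and $\partial_ik$ grow polynomially. If $m_l\to0$, then $[v,\theta]\to0$ and both sides vanish. Take $k$ to be $\chi$ times the two label likelihoods. This gives (b) under $\tilde{\mathbb P}$, with convergence in probability.

*Step 5: return to the true experiment.* Under $\mathbb P'$, the true $v_*$ contains $q_i(z_i')+q_j(z_j')$ in place of $q_i(z_i)+q_j(z_j)$. This changes $x_i'^\top v_*$ by $o_P(1)$. Indeed, $x_i'^\top q_i(z_i')=0$, while under $\mathbb Q$ the other three vectors are $o_P(1)$ and independent of $x_i'$.

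Conditional expectations of bounded variables under $\tilde{\mathbb P}$ and $\mathbb P'$ differ by $o_P(1)$. This proves (a). The variable in (b) has a tight conditional moment of order $5/4$ under $\tilde{\mathbb P}$. By (B.3), it is bounded in $L^{3/2}$ in the true experiment. Truncation therefore proves (b). ∎

### B.5 A Cramér–Rao bound

**Proposition B.4.** *Fix $N$ and $\nu>0$. If $\epsilon$ is small enough, and then $\eta$ is small enough, we have*

$$\limsup_{d\to\infty}\mathbb P\big(m_l(1+\phi_l+\nu)<1\big)\le\nu/N\qquad\text{for all }l\le N.$$

*Proof.* In this proof $o(1)$ is meant in $L^1$. Put $\epsilon'=\epsilon\sum_{r\le l}\lambda_r$. Given the records and $\mathcal F_l$, the log-density of $\theta$ has gradient

$$-d(1+\epsilon')\theta+\sum_iS_ix_i+R+(\text{an }\mathcal F_l\text{-measurable vector}).$$

The term $R$ comes from the noisy observations of $b_1,\dots,b_l$. It satisfies $\mathbb E|R|^2=O(\Lambda)$, because the matrices $\nabla_\theta b_r$ have bounded moments. Integrate by parts against $\tilde v/d$. Since $v_*$ does not depend on $\theta$ under this conditioning,

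$$\mathbf 1\{v=\theta\}=(1+\epsilon')[\theta,v]-\mathbb E_l\frac1d\sum_iS_ix_i^\top\tilde v+o(1).$$

Apply Proposition B.3(b) with $\chi=S$. The average of $S^2+S'$ over the records tends to zero, so

$$\mathbf 1\{v=\theta\}=(1+\epsilon')[\theta,v]+\mathbb E_l\frac1d\sum_iS_i\kappa_i(v)+o(1).\tag{B.6}$$

Next apply it with $\chi=1$, and multiply by the $\mathcal G$-measurable variable $e_i$. Since $|x_i|^2/d\to1$ and $d^{-1}\sum_ie_iS_i=\hat\phi+o_P(1)$,

$$[u_*,v]=\hat\phi\,[\theta,v]-\mathbb E_l\frac1d\sum_ie_i\kappa_i(v)+o(1).\tag{B.7}$$

Now write $\kappa_i(v)=\sum_a\langle DQ_v,B_a\rangle\Psi_{i,a}+\mathcal E_i$. By Lemmas B.1(c) and B.2, the mean of $|\mathcal E_i|$ at a fresh record is at most $C\eta+o(1)$, with $C$ independent of $\eta$. At a true record, $\mathcal E_i$ is bounded in $L^{3/2}$ as in (B.3), and $S_i-e_i$ has bounded moments. For large $d$, these bounds do not depend on $\eta$. By transfer,

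$$\lim_{\eta\to0}\limsup_{d\to\infty}\mathbb E|(S_i-e_i)\mathcal E_i|=0.$$

Also, $d^{-1}\sum_i(S_i-e_i)\Psi_i=b_l-\Gamma_l\beta=\beta+o_P(1)$. Hence

$$\mathbb E_l\frac1d\sum_i(S_i-e_i)\kappa_i(v)=[B_\beta^\top DF,v]+\mathsf e.\tag{B.8}$$

Here and below, $\mathsf e$ denotes an error that vanishes in $L^1$ as $d\to\infty$ and then $\eta\to0$.

Set $r=(1+\hat\phi)\theta+v_*$ and $\Delta=\epsilon'\theta+B_\beta^\top(D-I)F$. Combining (B.6), (B.7) and (B.8) gives $[r+\Delta,v]=\mathbf 1\{v=\theta\}+\mathsf e$. By linearity,

$$[r+\Delta,\theta]=1+\mathsf e,\qquad[r+\Delta,r]=1+\hat\phi+\mathsf e.$$

The second identity gives $[r,r]^{1/2}\le(1+\hat\phi+|\mathsf e|)^{1/2}+[\Delta,\Delta]^{1/2}$. Cauchy–Schwarz in the first then gives

$$1-|\mathsf e|\le\sqrt{m_l}\,\Big((1+\hat\phi+|\mathsf e|)^{1/2}+2[\Delta,\Delta]^{1/2}\Big).$$

Finally, estimating $F$ from its block of $O$ shows that $\mathbb E[\Delta,\Delta]\le CN^2\epsilon$. The claim follows from Markov's inequality. ∎

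### B.6 Extracting a plan

Fix a small $\nu>0$. Choose $N$ by (B.2), and then $\epsilon$ and $\eta$ by Proposition B.4, so that the event

$$\mathcal A=\{\mathsf u_l\le\nu\ \text{ and }\ m_l(1+\phi_l+\nu)\ge1\ \text{ for all }l\}$$

has probability at least $1-2\nu-o(1)$.

Consider the empirical law of the vectors $(G_i,y_i,(\omega_{i,l},\Psi_i^l)_{l\le N})$, together with $(m_l,\phi_l,\mathsf u_l,\rho_l)_{l\le N}$. These objects are tight. Start from a subsequence that attains the lower limit of the risk, and pass to a further subsequence on which they converge in law. The limit consists of a random probability measure $\mu$ and random numbers, for which we keep the same names.

The event $\mathcal A$ is closed, so it has probability at least $1-2\nu$ in the limit. Almost surely, $\mu$ has the following properties.

1. The pair $(G,y)$ has the law of Section 4, and $\phi_l=\Phi(\Psi^{\le l})$.
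2. We have $|\Psi|\le\rho/2$, $|\Psi^l|\le\rho_l/2$ and $\mu(|\Psi^l|^2)\le\mathsf u_l$.
3. Given $\mathcal O_l=\sigma(y,\omega_{\le l},\Psi^{\le l})$, the variable $G$ has law $\mathsf K(y,\omega_l,m_l)$.

The first two follow from the law of large numbers and Lemma B.1(b). For the third, let $k$ and $c$ be bounded Lipschitz functions. By Proposition B.3(a), the second moment of

$$\frac1n\sum_ik(y_i,\omega_{i,\le l},\Psi_i^{\le l})\Big(c(G_i)-\int c\,d\mathsf K(y_i,\omega_{i,l},m_l)\Big)$$

tends to zero. Countably many pairs $(k,c)$ determine the conditional law.

Fix a realization in $\mathcal A$, so that the $m_l$ are positive constants. Put $\sigma_l=1/m_l-1$ and $\hat Z_l=\omega_l/m_l$, with $\sigma_0=\hat Z_0=0$. Under $\mu$, the density of $G$ given $\mathcal O_l$ is proportional to

$$p(y\mid g)\exp\big(-g^2/2+\hat Z_lg-\sigma_lg^2/2\big).$$

Write $\Delta\hat Z=\hat Z_l-\hat Z_{l-1}$ and $\Delta\sigma=\sigma_l-\sigma_{l-1}$. By Bayes' rule, the law of $(\Delta\hat Z,\Psi^l)$ given $\mathcal O_{l-1}$ and $G=g$ equals $\exp(g\,\Delta\hat Z-\Delta\sigma\,g^2/2)$ times a measure that does not depend on $g$.

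This law has mass one for almost every $g$. So the first marginal of that measure has Laplace transform $e^{\Delta\sigma g^2/2}$. It follows that $\Delta\sigma\ge0$, that $\Delta\hat Z\sim\mathcal N(\Delta\sigma\,G,\Delta\sigma)$, and that $\Psi^l$ is drawn from a kernel depending only on $\mathcal O_{l-1}$ and $\hat Z_l$. We can therefore realize $\mu$ in the model of Section 4, with $\hat Z_l=Z_{\sigma_l}$ and with $\Psi^l$ a function of $y$, $V$ and $(Z_s)_{s\le\sigma_l}$.

Insert the minimizer for $\Psi^{<l}$ in (4.2). On $\mathcal A$, this gives

$$\sigma_l\le\Phi(\Psi^{\le l})+\nu\le\Phi(\Psi^{<l})+\alpha^2\mathbb E[S^2]\,\mathsf u_l+\nu\le\Phi(\Psi^{<l})+C\nu.$$

So $(\Psi^1,\dots,\Psi^N)$ is a plan with head start $C\nu$ and cost at most $\rho$. Lemma A.2 gives $\sigma_N\le s^*+C\sqrt\nu$, where $C$ depends only on $\gamma,\rho,p$.

The output $\hat\theta$ is $\mathcal F_N$-measurable. By Fatou's lemma along the subsequence,

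$$\liminf_{d\to\infty}\mathbb E|\hat\theta-\theta|^2\ge\liminf\mathbb E\,m_N\ge\frac{1-2\nu}{1+s^*+C\sqrt\nu}.$$

Let $\nu\to0$. Under a uniform budget, property 2 shows that the plan has uniform cost at most $\rho$, so $s^{\rm u}$ replaces $s^*$. ∎

## C Proof of the upper bound in Theorem 1

We use state evolution [3, 15, 16] in the following form. Dependence on all past iterates is covered by the matrix-valued version; see [24, Remark 4.1].

*Let $A$ be an $n\times(d-1)$ standard Gaussian matrix, and let $w_k$ be independent standard Gaussian vectors. Let the side variables $\mathsf s_i$ be independent of these, with empirical law converging in $W_2$ to the law of $\mathsf s$. For finitely many bounded Lipschitz functions $\mathsf g_k$, set*

$$\psi_{i,k}=\mathsf g_k(\mathsf s_i,h^\perp_{i,<k}),\qquad u_k^\perp=\frac{A^\top\psi_k}d+\frac{w_k}{\sqrt d}-\sum_{r<k}\mathsf d_{kr}u_r^\perp,\qquad h_k^\perp=Au_k^\perp-\psi_k.$$

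*Then, in probability, $\langle u_k^\perp,u_r^\perp\rangle\to(I+\Gamma)_{kr}$, and the empirical law of $(\mathsf s_i,h_i^\perp)$ converges in $W_2$ to that of $(\mathsf s,h^\perp)$. Here $h^\perp\sim\mathcal N(0,I+\Gamma)$ is independent of $\mathsf s$, and $\Gamma_{kr}=\alpha\mathbb E[\mathsf g_k\mathsf g_r]$ and $\mathsf d_{kr}=\alpha\mathbb E[\partial_r\mathsf g_k]$ are defined recursively.*

**Smoothing the plan.** By Lemma A.2, we may start from a nearly optimal plan of cost $\rho_1<\rho$, written as in (A.3). Approximate each $\varphi_t$ in probability by a Lipschitz function. For a small $\iota>0$, project these functions in turn onto the balls of radius

$$\Big(\rho_1^2/4+t\iota-\sum_{r<t}|\varphi_r|^2\Big)^{1/2}\ge\sqrt\iota.$$

For uniform cost, use the radius $\|\psi_t\|_\infty$ instead. The resulting functions are Lipschitz. For small $\iota$ and $\nu$, they respect the cost bound $\rho/(1+\nu)$ at every argument. The law in (A.3) is continuous in $(a_r)$ in total variation. By induction on $t$, the value $\Phi$ changes arbitrarily little.

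Let $\mathcal L$ be the Cholesky factor of $I+\Gamma$, and let $h=bG+\mathcal N(0,I+\Gamma)$. Then $\mathcal L^{-1}h=(\mathcal L^{-1}b)G+\mathcal N(0,I)$, and block $t$ of $\mathcal L^{-1}b$ has length $a_t$. So $\xi_t$ can be realized as a linear function of the first $t$ blocks of $h$, with $\xi_0$ drawn from the seed. This is the form used in Algorithm 1. Its queries satisfy $\sum_t|f_{i,t}(z)|^2\le\rho^2/4$ for every record, so it has budget $\rho$. The uniform case is the same.

**The error.** With probability tending to one, $|x_i|\le(1+\nu)\sqrt d$ for all $i$. Condition on $\theta$ and on $\mathsf s_i=(G_i,y_i,V_i)$. The restriction $A$ of $X$ to $\theta^\perp$ is then a standard Gaussian matrix. Write $u_k=c_k\theta+u_k^\perp$, so that $h_{i,k}=c_kG_i+h^\perp_{i,k}$.

Suppose that $c_r\to b_r$ for all $r<k$. Replacing $c_r$ by $b_r$ changes the normalized iterates by $o_P(1)$, because the functions are Lipschitz and $\|A\|_{\rm op}=O_P(\sqrt d)$. State evolution and Gaussian integration by parts in $G$ then give

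$$c_k\to\alpha\mathbb E[G\varphi_k]-\sum_{r<k}\mathsf d_{kr}b_r=\alpha\mathbb E[S\varphi_k]=b_k.$$

By induction, $\langle u_k,\theta\rangle\to b_k$ and $\langle u_k,u_r\rangle\to b_kb_r+(I+\Gamma)_{kr}$.

Put $s=\Phi(\psi)$. Both $\langle\hat\theta,\theta\rangle$ and $|\hat\theta|^2$ converge in probability to $s/(1+s)$. Hence $|\hat\theta-\theta|^2\to1/(1+s)$. Since $|\hat\theta|\le1$, the convergence also holds in expectation. ∎

## D Proofs for Section 5

**Proof of Corollary 5.1.** In the linear model, $\hat S_s=(y-Z_s/(1+s))/\Upsilon'(s)$. This is a centered Gaussian with variance $1/\Upsilon'(s)$. For any plan, $b_t=\alpha\mathbb E[\hat S_{s_{t-1}}\psi_t]$. Therefore

$$|b_t|^2\,\Upsilon'(s_{t-1})\le\alpha^2\min\Big\{\tfrac2\pi\|\psi_t\|_\infty^2,\ \|\psi_t\|_2^2\Big\}.$$

Let $\bar s_t=\sum_{r\le t}|b_r|^2\ge s_t$. By concavity, $\Upsilon(\bar s_t)-\Upsilon(\bar s_{t-1})\le|b_t|^2\Upsilon'(s_{t-1})$. Summing over $t$ gives both upper bounds.

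For the lower bound, take

$$\psi_t=\frac\rho{2\sqrt T}\operatorname{sign}(\hat S_{r_{t-1}}),\qquad r_t=\frac{\bar s_t}{1+\alpha\rho^2/4}.$$

Since $\|\Gamma\|_{\rm op}\le\alpha\rho^2/4$, we have $r_t\le s_t$. So this is a plan, and its uniform cost is $\rho$. It satisfies $r_t-r_{t-1}=c/(T\,\Upsilon'(r_{t-1}))$, where $c$ is the claimed lower bound. This is an Euler scheme, and $\Upsilon(r_T)\to c$ as $T\to\infty$. ∎

**Proof of Proposition 5.2.** We use the notation of [4]. By their Theorem 1 and Proposition 4.4, the limiting squared error is $U(1)$, where

$$U=2R+a^2,\qquad a=2c\tilde\eta\gamma/\rho,\qquad R(0)=\tfrac12.$$

Dropping the nonnegative sampling term from their isotropic ODE gives $R'\ge-2\tilde\eta\,\mu_c(R)R-\tfrac12(a^2)'$. Their Lemma B.2 gives $\mu_c\le c\sqrt{2/\pi}/\zeta$. Hence

$$U'\ge-2ka(U-a^2)\ge-\frac{4k}{\sqrt{27}}\,U^{3/2}.$$

Since $U(0)\ge1$, we obtain $U(1)^{-1/2}\le1+2k/\sqrt{27}$. If $\gamma\ll\rho\ll\sqrt\gamma$, then $k\to\infty$, and Corollary 5.1 gives $s^{\rm u}=(1+o(1))k^2$. ∎

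**Proof of Corollary 5.3.** Taking $c=S-\hat S_{s_{t-1}}$ in (4.2) gives $s_t\le\alpha\mathbb E\hat S_{s_{t-1}}^2$. The map $s\mapsto\mathbb E\hat S_s^2$ is nondecreasing, so $s_t\le s_{\rm AMP}$ by induction. If $p$ is even in $g$, then $S$ is odd in $g$ and the law of $G$ given $y$ is symmetric. Thus $\hat S_0=0$ and $s_{\rm AMP}=0$. ∎
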